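\documentclass{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\C{\mathcal{C}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\title{A sparse Schm\"udgen Positivstellensatz with unbounded blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\K$ be a compact set described by polynomials $\{g_j\}\subset\R[X,Y]$ and
$\{h_k\}\subset\R[Y,Z]$, with preorderings $P(g)$ and $P(h)$. Lasserre proved that
every $f\in\R[X,Y]+\R[Y,Z]$ positive on $\K$ lies in $P(g)+P(h)$, provided that each
of the two families describes a compact set by itself. We replace this hypothesis
with a condition at infinity which is necessary and sufficient, and which allows
both sets to be unbounded. We also determine exactly which projections on the
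$Y$-space guarantee the representation for every choice of defining polynomials.
Compactness of $\K$ alone is not enough, but for constraints of even degree it is
enough that $\K$ be nonempty and stay compact under small perturbations. The
sufficient conditions extend to all patterns with the running intersection property.
\end{abstract}

\maketitle

\section{Introduction}

Schm\"udgen's Positivstellensatz \cite{schmudgen} has a purely geometric hypothesis:
the set must be compact, and it does not matter which polynomials describe it.
Lasserre \cite[Theorem 2.1]{source} gave a version for two overlapping blocks of
variables $(X,Y)$ and $(Y,Z)$, in which no term of the certificate couples $X$ with
$Z$. There the hypothesis is stronger, since the constraints of {\it each block}
must describe a compact set.

Sparse representations for several blocks with the running intersection property
are due to Lasserre \cite{largescale}. His assumption of a nonempty interior was
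removed by Kojima and Muramatsu \cite{km}, and Grimm, Netzer and Schweighofer
\cite{gns} gave a short proof. Further work treats fibre products \cite{kp},
other cones of multipliers \cite{rvz} and degree bounds \cite{kmr}. In these
results, as in \cite[Theorem 2.2]{source}, each variable belongs to a block that
is bounded by constraints of its own. The representations available for unbounded
sets use perturbations and denominators \cite{mml}, or homogenization and
additional variables \cite{hkwy}.

One can always append a redundant ball constraint to each block. The content of
Schm\"udgen's theorem, however, is that in the dense case nothing has to be appended.
We ask when this is true of the sparse representation, and we give a complete
answer for two blocks.
\vspace{0.2cm}

\noindent
{\bf Contribution.}
For finite families $g=\{g_j\}\subset\R[X,Y]$ and $h=\{h_k\}\subset\R[Y,Z]$ let
\begin{align}
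\label{kxy}
\K_{xy}&=\{(x,y)\in\R^{n+m}: g_j(x,y)\geq0\ \text{for all }j\},\\
\K_{yz}&=\{(y,z)\in\R^{m+p}: h_k(y,z)\geq0\ \text{for all }k\},\\
\label{setk}
\K&=\{(x,y,z): (x,y)\in\K_{xy},\ (y,z)\in\K_{yz}\},
\end{align}
where $m\geq1$. Let $P(g)\subset\R[X,Y]$ and $P(h)\subset\R[Y,Z]$ be the preorderings
generated by $g$ and $h$. We make no assumption on $\K_{xy}$ and $\K_{yz}$, and study
the property
\begin{equation}
\tag{S}
\begin{gathered}
\K\text{ is compact, and every }f\in\R[X,Y]+\R[Y,Z]\\
\text{which is positive on }\K\text{ belongs to }P(g)+P(h).
\end{gathered}
\end{equation}

$\bullet$ Property (S) holds if and only if some $q\in\R[Y]$ tends to $+\infty$
on $\K_{xy}$ and to $-\infty$ on $\K_{yz}$, and is {\it asymptotic} there to an
element of $P(g)$ and of $-P(h)$, respectively (Theorem \ref{exact}). No algebraic
identity has to be exhibited. In particular, when $\K_{yz}$ is compact, (S) holds
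if and only if the projection $\K_{xy}\to\R^m$ is proper.

$\bullet$ Let $A,B\subset\R^m$ be the projections of the two blocks, assumed proper.
If there are sums of squares $u,v\in\R[Y]$ with
\[
u/v\to0\ \text{ at infinity on }A,\qquad v/u\to0\ \text{ at infinity on }B,
\]
then (S) holds {\it whatever the defining polynomials}. This is a geometric hypothesis
like Schm\"udgen's, and no weaker hypothesis on the pair $(A,B)$ suffices
(Theorem \ref{shadow}).

$\bullet$ Both sufficient conditions extend to any number of blocks with the running
intersection property (Theorem \ref{tree}). All parts of Theorems 2.1 and 2.2 of
\cite{source} are special cases.

We state the results in \S\ref{main} and prove them in \S\ref{proofs}.

\section{Main result}
\label{main}

The preordering generated by a finite family $g$ consists of the polynomials
$\sum_J\sigma_Jg_J$, where $g_J=\prod_{j\in J}g_j$ and the $\sigma_J$ are sums of
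squares (s.o.s.) in the variables of the block. Keeping only the terms with
$|J|\leq1$ gives the quadratic module $Q(g)$. It is {\it archimedean} if it contains
a constant minus the sum of the squares of the variables of the block.

A limit {\it at infinity on} a set $S$ is taken as the norm of a point of $S$ tends
to infinity. Every statement about such a limit is true, vacuously, when $S$ is
bounded. A closed set is {\it proper over} some of its coordinates if every subset
on which those coordinates are bounded is itself bounded. We call $\K_{xy}$ or
$\K_{yz}$ {\it proper} if it is proper over $Y$.

\begin{thm}
\label{exact}
Let $\K_{xy}$, $\K_{yz}$, $\K$ be as in \eqref{kxy}--\eqref{setk}. Then {\rm (S)} holds
if and only if there are $q\in\R[Y]$, $a\in P(g)$ and $b\in P(h)$ such that
\begin{equation}
\label{crit}
\begin{array}{lll}
q\to+\infty,\quad& a/q\to1\quad&\text{at infinity on }\K_{xy},\\[2pt]
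q\to-\infty,& b/q\to-1\quad&\text{at infinity on }\K_{yz}.
\end{array}
\end{equation}
\end{thm}

When both blocks are compact, \eqref{crit} is vacuous and one recovers
\cite[Theorem 2.1(a)]{source}. Here are further cases in which the condition is
easy to decide.

\begin{cor}
\label{cases}
{\rm (a)} If {\rm (S)} holds, then $\K_{xy}$ and $\K_{yz}$ are proper.

{\rm (b)} If $\K_{yz}$ is compact, then {\rm (S)} holds if and only if $\K_{xy}$ is proper.

{\rm (c)} Suppose that all $g_j,h_k$ have positive even degree, and let
$\hat g_j,\hat h_k$ be their leading forms. If the system $\hat g_j(x,y)\geq0$,
$\hat h_k(y,z)\geq0$ (all $j,k$) has only the zero solution, then {\rm (S)} holds.
This is the case whenever $\K$ is nonempty and remains compact under all small
perturbations of the $g_j$ in $\R[X,Y]$ and the $h_k$ in $\R[Y,Z]$ which preserve
their degrees.
\end{cor}

Theorem \ref{exact} and Corollary \ref{cases} are proved in \S\ref{proofexact}.
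Conditions on leading forms as in (c) were used for dense representations by Jacobi
and Prestel \cite{jacobi}. The next example shows that (S) can fail for compact $\K$,
even with convex proper blocks and a linear $f$.

\begin{ex}
Let $n=m=p=1$, $g=\{X,\,1-X,\,XY-1\}$ and $h=\{5-Y,\,1-Z^2\}$. The blocks are convex
and proper, with projections $[1,\infty)$ and $(-\infty,5]$. The set $\K$ is compact
with nonempty interior, and $Y\geq1$ on $\K$. Yet $Y\notin P(g)+P(h)$.

Indeed, let $Y=a+b$ with $a=\sum_J\sigma_Jg_J\in P(g)$ and $b\in P(h)$. Then
$a\in\R[X,Y]\cap\R[Y,Z]=\R[Y]$. Since $a(y)\geq0$ for $y\geq1$ and $a(y)\leq y$ for
$y\leq5$, the degree of $a$ is odd. Regard the terms $\sigma_Jg_J$ as polynomials in
$Y$. Their leading coefficients are nonnegative for $x\in[0,1]$, so they cannot cancel
(a standard argument, cf.\ \cite{ps}). Each term of odd degree contains the factor
$XY-1$, so its leading coefficient vanishes at $x=0$. But the leading coefficient of
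$a$ is a nonzero constant, a contradiction.

If the redundant constraint $Y-1$ is added to $g$, then \eqref{crit} holds with $q=Y$.
Thus (S) depends on the description, and not only on the sets.
\end{ex}

We now look for hypotheses which do not involve the description. Let $W$ be the set
of polynomials $1+\sigma$ with $\sigma\in\R[Y]$ s.o.s., and let $w=2+\Vert Y\Vert^2$.
For $y\in\R^m$ define $\gamma_y:W\to[0,\infty)$ by
\[
\gamma_y(u)=\log u(y)/\log w(y).
\]
For $A\subset\R^m$, let $\Gamma(A)$ be the set of cluster points of $\gamma_y$, in the
topology of pointwise convergence, as $y$ tends to infinity in $A$. An element of
$\Gamma(A)$ records the growth exponents of all polynomials of $W$ along one way of
going to infinity in $A$. Logarithmic limits of this kind are familiar from the
compactification of Morgan and Shalen \cite{ms}.

\begin{thm}
\label{shadow}
For closed semi-algebraic sets $A,B\subset\R^m$ the following are equivalent.

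{\rm (a)} Property {\rm (S)} holds for all $n,p$ and all families $g,h$ such that
$\K_{xy}$ and $\K_{yz}$ are proper and project onto $A$ and $B$, respectively.

{\rm (b)} There are $u,v\in W$ such that $u/v\to0$ at infinity on $A$, and $v/u\to0$
at infinity on $B$.

{\rm (c)} $\Gamma(A)\cap\Gamma(B)=\emptyset$.

\noindent
If these conditions fail, there is a single family $g$, with $n\leq2$ and $\K_{xy}$
proper with projection $A$, such that {\rm (S)} fails for every $h$ for which
$\K_{yz}$ projects onto $B$. If $A$ is basic closed, one may take
$\K_{xy}=[0,1]\times A$.
\end{thm}

The proof is in \S\ref{proofshadow}. As an illustration, (b) holds whenever
\[
A\subset\{|y_2-y_1^2|\leq1+|y_1|\},\qquad B\subset\{|y_2+y_1^2|\leq1+|y_1|\},
\]
with $u=1+(Y_2-Y_1^2)^2$ and $v=1+(Y_2+Y_1^2)^2$. Here both blocks may be unbounded,
and $A$ and $B$ may have the same point at infinity in the projective plane. On the
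other hand, (b) fails if each of $A$ and $B$ contains a translate of a nonempty open
cone, since it would give both $\deg u<\deg v$ and $\deg v<\deg u$. For $m=1$ it
therefore holds if and only if $A$ or $B$ is compact.

Finally we turn to several blocks. Let $I_1,\ldots,I_s$, $s\geq2$, be nonempty sets
with union $\{1,\ldots,n\}$, and write $X_I=(X_i)_{i\in I}$. We assume the {\it running
intersection property}: for some numbering of the blocks, each set
$I_j\cap\bigcup_{i<j}I_i$ with $j\geq2$ is contained in one $I_i$ with $i<j$. Let
$g^j\subset\R[X_{I_j}]$ be a finite family, let $\K_j\subset\R^{I_j}$ be the set it
describes, and let $P_j\subset\R[X_{I_j}]$ be its preordering. Put
\[
\K=\{x\in\R^n: x_{I_j}\in\K_j\text{ for all }j\},\qquad
V=\R[X_{I_1}]+\cdots+\R[X_{I_s}].
\]

\begin{thm}
\label{tree}
Assume one of the following.

{\rm (a)} For all $i\neq j$ there are $q_{ij}=-q_{ji}\in\R[X_{I_i\cap I_j}]$ and
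$a_{ij}\in P_j$ such that, at infinity on $\K_j$,
\[
b_j:=1+\sum_{l\neq j}a_{lj}\to\infty,\qquad (q_{ij}-a_{ij})/b_j\to0.
\]

{\rm (b)} There are s.o.s.\ $\sigma_{ij}\in\R[X_{I_i\cap I_j}]$, $i\neq j$, such that,
at infinity on each $\K_j$,
\[
\sum_{i\neq j}\sigma_{ij}\to\infty,\qquad
\sum_{i\neq j}\sigma_{ji}\Big/\sum_{i\neq j}\sigma_{ij}\to0.
\]

{\rm (c)} The blocks can be listed in some order so that the first set $\K_j$ is
compact, and each later one is proper over the variables it shares with earlier blocks.

\noindent
Then $\K$ is compact, and every $f\in V$ positive on $\K$ belongs to $P_1+\cdots+P_s$.
For any indices $j$ with $\K_j$ compact, $P_j$ may be replaced in this conclusion
with any cone containing all elements of $\R[X_{I_j}]$ that are positive on $\K_j$.
\end{thm}

The proof is in \S\ref{prooftree}. Conditions (b) and (c) involve only the sets
$\K_j$, and the order in (c) need not be the one in the running intersection property.
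The last assertion applies to $Q(g^j)$ when it is archimedean \cite{putinar}, and to
Krivine's cone \cite{krivine} under the assumptions of \cite[Theorem 2.1(c)]{source}.
This yields parts (b) and (c) of that theorem. To obtain \cite[Theorem 2.2]{source},
apply (c) to the blocks $X$, $(Y,Z)$, $(X,Y)$ in this order, with no constraint on the
last one. We do not claim that (a) is necessary when $s\geq3$.

\section{Proofs}
\label{proofs}

The main work is in Theorem \ref{tree}, from which the sufficiency statements for
two blocks will follow.

\subsection{Notation and definitions}
\label{notation}

Besides Schm\"udgen's theorem, we use four known results.

\begin{itemize}
\item[(F1)] (Krivine \cite{krivine}, Stengle \cite{stengle}.) If $f$ is positive on the
set described by $g$, compact or not, then $tf=1+t'$ for some $t,t'\in P(g)$.
\item[(F2)] (\L ojasiewicz inequality at infinity; see \cite[\S2.6]{bcr}.) A
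semi-algebraic function which tends to $0$ at infinity on a semi-algebraic set is
$O(\Vert x\Vert^{-\delta})$ at infinity on that set, for some $\delta>0$.
\item[(F3)] (\cite[Theorem 2.7.2]{bcr}.) A closed semi-algebraic set is a finite union
of basic closed ones.
\item[(F4)] (\cite{largescale,km}, in the form of \cite[Corollary 5]{gns}.) If the
blocks have the running intersection property and every $Q(g^j)$ is archimedean, then
every $f\in V$ positive on $\K$ lies in $Q(g^1)+\cdots+Q(g^s)$.
\end{itemize}

\noindent
{\bf The order of a preordering.}
Let $P\subset\R[X]$ be the preordering generated by a finite family, let $S$ be the
set described by that family, and let $\theta=1+\Vert X\Vert^2$. Write $f\preceq f'$
if $f'-f\in P$. Such inequalities may be added, and multiplied by elements of $P$. In
particular $0\preceq f\preceq f'$ implies $f^l\preceq f'^l$, and $1\preceq f$ implies
$f^l\preceq f^{l+1}$. We need three more rules.

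\begin{itemize}
\item[(R1)] If $l$ is odd and $f\preceq f'$, then $f^l\preceq f'^l$. Indeed the binary
form $(T'^l-T^l)/(T'-T)$ is nonnegative, hence s.o.s.
\item[(R2)] A polynomial inequality in one variable valid on $[0,\infty)$, or a
homogeneous one in two variables valid on $[0,\infty)^2$, holds for $\preceq$ when
elements of $P$ are substituted. Indeed a polynomial of degree at most $d$ which is
nonnegative on $[0,\infty)$ equals $\sigma_0+T\sigma_1$, with $\sigma_0,\sigma_1$
s.o.s.\ and both terms of degree at most $d$; the second case follows by
homogenization.
\item[(R3)] For every $f\in\R[X]$ there are $c>0$ and $l\geq1$ with
$\pm f\preceq c\,\theta^l$. Indeed
$\pm2X^\alpha\preceq1+X^{2\alpha}\preceq2\theta^l$ for $l\geq|\alpha|$.
\end{itemize}

By (R2), $(t+t')^l\preceq2^l(t^l+t'^l)$ for $t,t'\in P$, and so by induction
\begin{equation}
\label{mean}
(t_1+\cdots+t_s)^l\preceq2^{sl}(t_1^l+\cdots+t_s^l),\qquad t_1,\ldots,t_s\in P.
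\end{equation}

\subsection{Proof of Theorem \ref{tree}}
\label{prooftree}

We begin with two lemmas on a single block, in the notation of \S\ref{notation}.
The first says that an asymptotic comparison on $S$ becomes an inequality in $P$ after
taking high powers. Its proof adapts W\"ormann's use of (F1) in the algebraic proof
of Schm\"udgen's theorem \cite{bw}; see \cite{marshall,markus} for other extensions
of that argument to non-compact sets.

\begin{lem}
\label{power}
Let $b\in1+P$ and let $\rho-1$ be s.o.s. Suppose that $b\to\infty$ and $\rho/b^2\to0$
at infinity on $S$. Then for every sufficiently large integer $\nu$ there is $C>0$ with
\[
\rho^\nu\preceq C\,b^{2\nu-3},\qquad\theta\preceq C\,b^{2\nu-3}.
\]
\end{lem}

\begin{proof}
By (F2), both $1/b$ and $\rho/b^2$ are $O(\Vert x\Vert^{-\delta})$ at infinity on $S$.
Since $b\geq1$ on $S$, for a large integer $e$ the functions $\theta/b^{2e}$ and
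$\rho^{e+1}/b^{2e}=(\rho/b^2)^{e+1}b^2$ are bounded on $S$. Hence for some $c_0>0$,
\[
\tau:=\rho^{e+1}+\theta\ <\ \beta:=c_0\,b^{2e}\qquad\text{on }S.
\]
By (F1) there is $t\in P$ with $1+t\tau\preceq t\beta$. Thus $1\preceq t\beta$ and
$t\tau\preceq t\beta$. The latter gives $t\tau^k\preceq t\beta^k$ by induction, and so
\begin{equation}
\label{uniform}
\tau^k\preceq t\beta\,\tau^k\preceq t\,\beta^{k+1}\qquad\text{for all }k\geq1.
\end{equation}
Note that $t$ does not depend on $k$.

We next bound $t$ by a power of $\beta$. By (R3),
$t\preceq c\,\theta^l\preceq c\,\tau^l$ for some $c,l$. Taking $k=2l$ in
\eqref{uniform},
\[
\tau^{2l}\preceq c\,\tau^l\beta^{2l+1}\preceq
\tfrac12\tau^{2l}+\tfrac12c^2\beta^{4l+2}.
\]
Therefore $\tau^{2l}\preceq c^2\beta^{4l+2}$, and
$t\preceq c\,\tau^{2l}\preceq c^3\beta^{4l+2}$. Substituting in \eqref{uniform},
\[
\tau^k\preceq c^3\beta^{k+4l+3}\qquad\text{for all }k\geq1.
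\]
Now take $k=\lceil\nu/(e+1)\rceil$. Then $\rho^\nu\preceq\tau^k$ and
$\theta\preceq\tau^k$. The right-hand side above is a constant times
$b^{2e(k+4l+3)}$. This exponent is $2\nu e/(e+1)+O(1)$, which is at most $2\nu-3$ for
large $\nu$. Since $1\preceq b$, the lemma follows.
\end{proof}

The second lemma produces a family of inequalities whose constants depend only
exponentially on the exponent.

\begin{lem}
\label{odd}
Let $q_i\in\R[X]$ and $a_i\in P$ for $1\leq i\leq s-1$, and let $b=1+\sum_ia_i$.
Suppose that $b\to\infty$ and $(q_i-a_i)/b\to0$ at infinity on $S$, for all $i$. Then
for every sufficiently large odd $k$ there are $c,C>0$ such that
\begin{equation}
\label{block}
c^l\theta^l-C^l\ \preceq\ \sum_iq_i^{kl}\qquad\text{for all odd }l\geq1.
\end{equation}
\end{lem}

\begin{proof}
Let $r_i=q_i-a_i$ and $\rho=1+\sum_ir_i^2$. Fix $k=2\nu-1$, with $\nu\geq2$ large
enough for Lemma \ref{power}. Below, $C_1,C_2,\ldots$ are positive constants which do
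not depend on $l$. We have $\rho^\nu\preceq C_1b^{k-2}$ and $\theta\preceq C_1b^{k-2}$.
Moreover
\[
r_i^{k-1}\preceq\rho^\nu,\qquad
-2r_i^k\preceq r_i^{k-1}+r_i^{k+1}\preceq2\rho^\nu .
\]
Consider the binary form of even degree $k-1$
\[
G(T,U)=\frac{(T+U)^k-U^k}{T}-\frac{T^{k-1}}2+\lambda U^{k-1}.
\]
Since $G(T,0)=T^{k-1}/2$, for large $\lambda>0$ it is nonnegative on the unit circle,
hence s.o.s. So $a_iG(a_i,r_i)\in P$. Using also $a_i\preceq b$ and $1\preceq b$, we get
\begin{equation}
\label{first}
q_i^k\ \succeq\ \tfrac12a_i^k+r_i^k-\lambda a_ir_i^{k-1}\ \succeq\
\tfrac12a_i^k-C_2b^{k-1}.
\end{equation}

Put $\alpha_i=a_i^k/2$ and $\eta=1+\sum_i\alpha_i$. By \eqref{mean},
$b^k\preceq2^{sk+1}\eta$, and hence $\theta\preceq C_3\eta$. Let $\kappa=2^{-s-1}$ and
$\varepsilon=\kappa/(4s)$. By (R2),
\[
C_2b^{k-1}\preceq\varepsilon2^{-sk-1}b^k+C_4\preceq\zeta:=\varepsilon\eta+C_4 .
\]
So \eqref{first} gives $\alpha_i-\zeta\preceq q_i^k$, with $\alpha_i,\zeta\in P$.

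Let $l$ be odd. For real $x,y\geq0$ one has $(x-y)^l+y^l\geq2^{-l}x^l$. For $x\geq y$
this holds because one of $x-y$ and $y$ is at least $x/2$, and for $x<y$ because
$y^l\geq x^l+(y-x)^l$. By (R1) and (R2),
\[
q_i^{kl}\succeq(\alpha_i-\zeta)^l\succeq2^{-l}\alpha_i^l-\zeta^l.
\]
We sum over $i$, and use $\sum_i\alpha_i^l\succeq2^{-sl}\eta^l-1$ and
$\zeta^l\preceq(2\varepsilon)^l\eta^l+(2C_4)^l$. This yields
\[
\sum_iq_i^{kl}\succeq\bigl(\kappa^l-s(2\varepsilon)^l\bigr)\eta^l-1-s(2C_4)^l.
\]
By the choice of $\varepsilon$, the coefficient of $\eta^l$ is at least
$\kappa^l/2\geq(\kappa/2)^l$. Since $\theta^l\preceq C_3^l\eta^l$, we obtain
\eqref{block} with $c=\kappa/(2C_3)$ and $C=1+2sC_4$.
\end{proof}

We now prove the theorem under assumption (a), in three steps. Let
$\C=P_1+\cdots+P_s\subset V$ and $\theta_j=1+\Vert X_{I_j}\Vert^2$.

{\it Step (i).} Apply Lemma \ref{odd} in every block, with one odd $k$ that is large
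enough for all of them. After decreasing $c$ and increasing $C$, we may use the same
constants in all blocks, so that
\[
\sum_{i\neq j}q_{ij}^{kl}+C^l-c^l\theta_j^l\in P_j\qquad\text{for all $j$ and all odd }l.
\]
Since $kl$ is odd and $q_{ij}=-q_{ji}$, the terms $q_{ij}^{kl}$ cancel when we sum over
$j$. With $R=sC/c$ it follows that
\begin{equation}
\label{growth}
R^l-\theta_j^l\in\C\qquad\text{for all $j$ and all odd }l.
\end{equation}
The case $l=1$ shows that $\K$ is compact. By (R3) and \eqref{growth}, for every
$v\in V$ there is $\lambda\in\R$ with $\lambda-v\in\C$.

{\it Step (ii).} Let $L:V\to\R$ be linear and nonnegative on $\C$, with $L(1)=1$.
We claim that
\begin{equation}
\label{local}
L\bigl(\sigma\,(R-\theta_j)\bigr)\geq0\qquad
\text{for every s.o.s.\ }\sigma\in\R[X_{I_j}].
\end{equation}
The argument is the classical one for exponentially bounded moment sequences
(cf.\ \cite{bm}). For $l\geq1$, the Cauchy--Schwarz inequality and \eqref{growth} give
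\[
L(\sigma\theta_j^l)^2\leq L(\sigma)\,L(\sigma\theta_j^{2l}),\qquad
L(\sigma\theta_j^l)^2\leq L(\sigma^2)\,L(\theta_j^{2l})\leq L(\sigma^2)\,R^{2l+1}.
\]
Iterating the first inequality and then using the second, we find for $l=2,4,8,\ldots$
\[
L(\sigma\theta_j)^l\leq L(\sigma)^{l-1}L(\sigma\theta_j^l)\leq
L(\sigma)^{l-1}R^l\,\bigl(R\,L(\sigma^2)\bigr)^{1/2}.
\]
Taking $l$-th roots and letting $l\to\infty$ proves \eqref{local}.

{\it Step (iii).} Let $f\in V$ be positive on $\K$, and choose $\varepsilon>0$ with
$f>\varepsilon$ on $\K$. Suppose that $f\notin\C$. Then $-1\notin\C$, since otherwise
$\C=V$ by Step (i). Hence
\[
\pi(v)=\inf\{\lambda\in\R:\lambda-v\in\C\}
\]
is a finite sublinear function on $V$, with $\pi(\pm1)=\pm1$ and $\pi(-f)\geq0$. By the
Hahn--Banach theorem there is a linear $L\leq\pi$ with $L(-f)=\pi(-f)$. It is
nonnegative on $\C$, and satisfies $L(1)=1$ and $L(f)\leq0$.

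By \eqref{local}, $L$ is nonnegative on the quadratic module $M_j\subset\R[X_{I_j}]$
generated by $g^j$ and $R-\theta_j$. These modules are archimedean, and together their
generators describe a subset of $\K$. By (F4), $f-\varepsilon\in M_1+\cdots+M_s$. So
$L(f)\geq\varepsilon$, a contradiction. Thus $f\in\C$.

For the last assertion of the theorem, apply this conclusion to $f-\varepsilon$, and
write $f-\varepsilon=\sum_jf_j$ with $f_j\in P_j$. Then $f=\sum_j(f_j+\varepsilon/s)$,
where the $j$-th summand lies in $P_j$ and is positive on $\K_j$.

It remains to reduce (b) and (c) to (a). If (b) holds, then (a) holds with
$q_{ij}=\sigma_{ij}-\sigma_{ji}$ and $a_{ij}=\sigma_{ij}$. If (c) holds, number the
blocks in the given order, and for $i<j$ put
\[
\sigma_{ij}=(1+\Vert X_{I_i\cap I_j}\Vert^2)^{d_j},\qquad\sigma_{ji}=0,
\]
with positive integers $d_j$ to be chosen. For $j\geq2$, properness and (F2) give
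$\delta_j>0$ such that
$\max_{i<j}(1+\Vert x_{I_i\cap I_j}\Vert^2)\geq\Vert x_{I_j}\Vert^{\delta_j}$ on $\K_j$
outside a bounded set. There we have
$\sum_i\sigma_{ij}\geq\Vert x_{I_j}\Vert^{\delta_jd_j}$, whereas the polynomial
$\sum_i\sigma_{ji}$ depends only on $d_{j+1},\ldots,d_s$. Choosing
$d_s,d_{s-1},\ldots,d_2$ successively large enough, we obtain (b) for all $j\geq2$.
For $j=1$ it is vacuous. \qed

\subsection{Proof of Theorem \ref{exact} and Corollary \ref{cases}}
\label{proofexact}

Suppose that \eqref{crit} holds. Two blocks always have the running intersection
property. Theorem \ref{tree}(a) applies to $\K_1=\K_{xy}$ and $\K_2=\K_{yz}$, with
$q_{21}=q$, $a_{21}=a$, $q_{12}=-q$ and $a_{12}=b$. This gives (S).

Conversely, assume (S). For large $N$ we can write
\[
N-\Vert X\Vert^2-2\Vert Y\Vert^2-\Vert Z\Vert^2=a_0+b_0,\qquad a_0\in P(g),\ b_0\in P(h).
\]
The polynomial $q:=a_0+\Vert(X,Y)\Vert^2=N-b_0-\Vert(Y,Z)\Vert^2$ involves neither $Z$
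nor $X$. Thus
\begin{equation}
\label{nec}
\begin{gathered}
q\in P(g)\cap\R[Y],\qquad N-q\in P(h),\\
q\geq\Vert(x,y)\Vert^2\text{ on }\K_{xy},\qquad
q\leq N-\Vert(y,z)\Vert^2\text{ on }\K_{yz}.
\end{gathered}
\end{equation}
So \eqref{crit} holds with $a=q$ and $b=N-q$. This proves Theorem \ref{exact}.

We turn to the corollary. Part (a) follows from \eqref{nec}. For (b) it remains to note
that if $\K_{yz}$ is compact and $\K_{xy}$ is proper, then \eqref{crit} holds with
$q=a=\Vert Y\Vert^2$ and $b=0$.

(c) The closed cones $E=\{\hat g_j\geq0\text{ for all }j\}\subset\R^{n+m}$ and
$E'=\{\hat h_k\geq0\text{ for all }k\}\subset\R^{m+p}$ are symmetric about the origin.
If $(x,0)\in E$, then $(x,0,0)$ solves the system, so $x=0$. Hence
$E_1=E\cap\{\Vert y\Vert=1\}$ is compact, and so is $E'_1=E'\cap\{\Vert y\Vert=1\}$.
Their projections on $\R^m$ are compact, symmetric and, by hypothesis, disjoint. So
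some even polynomial $q_0\in\R[Y]$ is positive on $E_1$ and negative on $E'_1$.
Multiplying its homogeneous components by powers of $\Vert Y\Vert^2$, we may assume
that $q_0$ is a form of even degree.

By Schm\"udgen's theorem on $E_1$, there are s.o.s.\ $\sigma_J$ with
$q_0=\sum_J\sigma_J\hat g_J$ on the set $\{\Vert y\Vert=1\}$. After averaging over
$(X,Y)\mapsto-(X,Y)$, each $\sigma_J$ is a sum of squares of even or odd polynomials.
Each of these polynomials agrees on $\{\Vert y\Vert=1\}$ with a form, obtained as
above. Multiplying the resulting terms by further powers of $\Vert Y\Vert^2$, we get
for every large even $D$ an identity
\[
q:=\Vert Y\Vert^{D-\deg q_0}q_0=\sum_J\tilde\sigma_J\,\hat g_J,
\]
in which the $\tilde\sigma_J$ are s.o.s.\ and all terms are forms of degree $D$. (It
holds when $\Vert y\Vert=1$, hence everywhere by homogeneity.)

Let $a=\sum_J\tilde\sigma_Jg_J\in P(g)$, so that $\deg(a-q)<D$. Every limit direction
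of $\K_{xy}$ at infinity lies in $E\setminus\{0\}$, where $q>0$. Hence
$q\geq c\Vert(x,y)\Vert^D$ on $\K_{xy}$ outside a bounded set, for some $c>0$. This
gives the first line of \eqref{crit}. The same argument for $-q_0$ on $E'_1$, with
the same large $D$, gives the second line.

Finally, suppose that the system has a solution $\xi\neq0$, and let $\xi_0\in\K$. For
any $\varepsilon>0$, add $\varepsilon\Vert(X,Y)\Vert^{\deg g_j}$ to $g_j$ and
$\varepsilon\Vert(Y,Z)\Vert^{\deg h_k}$ to $h_k$. Along the line $\xi_0+t\xi$, each
perturbed constraint is a nonnegative constant if $\xi$ vanishes on its block, and has
a positive leading coefficient in $t$ otherwise. So the perturbed set is unbounded,
which proves the last sentence of (c). \qed

\subsection{Proof of Theorem \ref{shadow}}
\label{proofshadow}

For each $u\in W$ the function $y\mapsto\gamma_y(u)$ is bounded. By Tychonoff's
theorem the $\gamma_y$ lie in a compact space, so $\Gamma(A)$ is compact. Clearly
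$\Gamma(A\cup A')=\Gamma(A)\cup\Gamma(A')$. Every $\gamma\in\Gamma(\R^m)$ satisfies
\[
\gamma(uv)=\gamma(u)+\gamma(v),\qquad
\gamma(u+v)=\max\{\gamma(u),\gamma(v)\},\qquad\gamma(w)=1.
\]
Moreover, for semi-algebraic $A$ and $u,v\in W$,
\begin{equation}
\label{dict}
u/v\to0\text{ at infinity on }A\quad\Longleftrightarrow\quad
\gamma(u)<\gamma(v)\text{ for all }\gamma\in\Gamma(A).
\end{equation}
The direct implication follows from (F2). For the converse, if $u/v$ stays above a
positive constant along a sequence tending to infinity in $A$, then any cluster point
$\gamma$ of the corresponding $\gamma_y$ satisfies $\gamma(u)\geq\gamma(v)$.

(c) $\Rightarrow$ (b). Let $F$ be the set of continuous functions
$\gamma\mapsto\gamma(v)-\gamma(u)$ on $\Gamma(\R^m)$, with $u,v\in W$. By \eqref{dict}
we need an element of $F$ which is positive on $\Gamma(A)$ and negative on $\Gamma(B)$.
Since $F$ contains the constants $\pm1$, we may assume that both sets are nonempty.
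The set $F$ is closed under change of sign. It is also closed under maxima, and hence
minima, because
\[
\max\{\gamma(v)-\gamma(u),\gamma(v')-\gamma(u')\}=\gamma(vu'+v'u)-\gamma(uu').
\]
Let $\alpha\in\Gamma(A)$ and $\beta\in\Gamma(B)$. Then $\alpha(u)\neq\beta(u)$ for some
$u\in W$. Choose positive integers $k,l$ with $k/l$ strictly between these two numbers.
One of the functions $\pm(\gamma(w^k)-\gamma(u^l))$ is positive at $\alpha$ and
negative at $\beta$. For fixed $\alpha$, by compactness, a minimum of finitely many
such functions is positive at $\alpha$ and negative on all of $\Gamma(B)$. By
compactness again, a maximum of finitely many of these minima is as required.

(b) $\Rightarrow$ (a). Take $a=wv$, $b=wu$ and $q=a-b$. By properness, $y$ tends to
infinity in $A$ when $(x,y)$ tends to infinity in $\K_{xy}$, and likewise for $B$ and
$\K_{yz}$. So \eqref{crit} holds, and Theorem \ref{exact} applies.

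(a) $\Rightarrow$ (c), and the final assertions. We may assume $A\neq\emptyset$. By
(F3), $A=A_1\cup\cdots\cup A_r$, where $A_i$ is described by finitely many polynomials
$p_{il}\in\R[Y]$. With $X=(X_1,X_2)$, the polynomials
\[
X_1(1-X_1),\qquad-\prod_{i=1}^r(X_2-i)^2,\qquad
p_{il}(Y)\prod_{i'\neq i}(X_2-i')^2
\]
describe the set $\K_{xy}=\bigcup_i[0,1]\times\{i\}\times A_i$. It is proper and
projects onto $A$. (If $r=1$ the variable $X_2$ can be omitted.) Let $g$ consist of
these polynomials, {\it each multiplied by} $1+w(Y)X_1^2$. This does not change the set.

Suppose that (S) holds for this $g$ and for some $h$ whose set projects onto $B$. We
show that (c) holds. This proves the final assertions. It also proves
(a) $\Rightarrow$ (c), because the same construction yields a proper set $\K_{yz}$
with projection $B$.

Let $q$ be as in \eqref{nec}. Every nonempty product of elements of $g$ contains the
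factor $1+wX_1^2$. Hence
\[
q(Y)=\sigma(X,Y)+(1+w(Y)X_1^2)\,t(X,Y),
\]
where $\sigma$ is s.o.s.\ and $t$ is a polynomial nonnegative on $\K_{xy}$. Fix $i$.
For $y\in A_i$ and $x_1\in[1/2,1]$ we get
\[
0\leq t(x_1,i,y)\leq4q(y)/w(y).
\]
The degree of $t(\cdot,i,y)$ is bounded independently of $y$, and all norms on a
finite-dimensional space are equivalent. So there is a constant $C$ with
$|t(0,i,y)|\leq Cq(y)/w(y)$ for all $y\in A_i$. Setting $X=(0,i)$, we see that the
s.o.s.\ $\sigma_i=\sigma(0,i,Y)\in\R[Y]$ satisfies
\[
|q-\sigma_i|\leq C\,q/w\qquad\text{on }A_i.
\]
Let $u=1+(q-\sigma_i)^2$ and $v=1+q^2$. Since $q\geq\Vert y\Vert^2$ on $A$, we have
$u/v\to0$ at infinity on $A_i$. By \eqref{dict}, $\gamma(u)<\gamma(v)$ for all
$\gamma\in\Gamma(A_i)$.

On $B$, outside a bounded set, \eqref{nec} gives $q<0\leq\sigma_i$, and therefore
$u\geq v$. So $\gamma(u)\geq\gamma(v)$ for all $\gamma\in\Gamma(B)$. Thus
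$\Gamma(A_i)\cap\Gamma(B)=\emptyset$ for every $i$, and (c) follows from
$\Gamma(A)=\bigcup_i\Gamma(A_i)$. \qed

\end{document}
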